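# The Worst-Case Price of Mixing Meta-paths in Bandit Learning: A Product Law for Symmetric Convex Reward Models

Claude

*Autonomous unpublished manuscript*

A heterogeneous information network (HIN) gives a bandit learner one reward model per meta-path, and a user's taste may be a mixture of these models. We determine how much harder the mixture can be than its parts. The models may be any symmetric convex sets of bounded mean rewards on finitely many arms, and the noise is Gaussian. All bounds hold up to factors polylogarithmic in the horizon and the number of arms.

Suppose that model $p$ can be learned with regret $\sqrt{d_pT}$ on every fixed pool of arms, where $d_1\ge\dots\ge d_P\ge1$ and $P\ge2$. We prove that the mixture can be learned on every fixed pool with regret $\sqrt{d_1(d_2+\dots+d_P)T}$, without knowing its weights. For long enough horizons, PathSim models on a suitable HIN force this regret even when the weights are known. Hence no algorithm has a general guarantee that is additive in the regrets of the parts. We also find the sharp law for models whose regret is bounded at all horizons. If two models have regret exponent $\gamma\in[1/2,1)$, the worst-case exponent of their mixture is $\min\{1,1/(4(1-\gamma))\}$, both for fixed pools and for pools that change obliviously. Thus $T^{2/3}$ can become $T^{3/4}$, and $T^{3/4}$ can become linear.

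CCS Concepts: • **Theory of computation → Online learning algorithms**; • **Information systems → Recommender systems**

Additional Key Words and Phrases: Structured bandit, meta-path, minimax regret, additive model

## 1 INTRODUCTION

A recommender that learns from feedback can rarely afford to try every item. It needs a reward model that carries information from one item to another. A heterogeneous information network supplies several such models. On a review site, the meta-path "business→category→business" relates businesses of the same kind, while "business→location→business" relates neighbors. A user may care about both, in unknown proportions.

Zhang, Xie and Lui [23] introduced this setting. Their HUCB algorithm runs one base learner per meta-path under a master that learns the user's preference vector $w$. With $P$ meta-paths, they state the regret bound $\sum_pw_pR^p(T)+O(\sqrt{TP\log P})$, where $R^p(T)$ is the regret of base learner $p$. Their proof compares the learner with a $w$-average over the arms that are best for single meta-paths. The best arm for a mixed taste, however, need not be best for any single meta-path.

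This leaves the basic question open. *If each relation can be learned quickly, how quickly can one learn the best arm for a mixture of them?* Additive regression [20] and sums of kernels [13] suggest that the costs add. Misspecified linear bandits [8, 15] give one pair of models for which they do not. To our knowledge, no sharp bound was known for general models.

We answer the question for symmetric convex reward models. This family includes linear models, kernel models, Lipschitz models, and network averages of bounded hidden scores. Call $d$ an *effective dimension* of a model if its regret is at most $\sqrt{dT}$. In the worst case, the largest effective dimension is multiplied by the sum of the others. The multiplication occurs only once, however many models are mixed.

Our results, all up to logarithmic factors, are the following.

— We bound the regret of any mixture in terms of the regrets of its parts alone. For two models on fixed pools, with regrets at most $R_1,R_2\ge\sqrt T$, the bound is $R_1R_2/\sqrt T$ (Section 3).

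— We show that the bound is attained, for every $P$ and all long enough horizons, by the PathSim reward model of [23] with self-weight zero (Section 4.1).

— For any two ordered regret curves that satisfy a monotonicity condition, we construct symmetric convex models that obey those curves and whose mixture attains our bound. This gives the exact worst-case exponent for fixed pools. Models with exponents $\gamma_1,\gamma_2\in[1/2,1)$ can have a mixture with nearly linear regret exactly when $\gamma_1+\gamma_2\ge3/2$ (Section 4.2).

Section 2 defines the problem. Section 3 gives the algorithms and upper bounds, and Section 4 gives the hard instances. Section 5 contains the proofs. Section 6 discusses earlier work, and Section 7 concludes.

## 2 PROBLEM FORMULATION

We first describe learning under one reward model and then define mixtures.

### 2.1 Bandit with a Reward Model

Let $\mathcal A$ be a set of $N$ arms.

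**Definition 1 (Reward model).** A reward model is a nonempty compact convex set $F\subseteq[-1,1]^{\mathcal A}$ with $F=-F$.

The learner knows $F$ and the horizon $T$, but not the mean reward $f\in F$. In round $t$ it sees a nonempty pool $\mathcal A_t\subseteq\mathcal A$, picks $a_t\in\mathcal A_t$, and observes $y_t=f(a_t)+\xi_t$. The $\xi_t$ are independent standard Gaussians. The pools are *oblivious*, meaning that they are chosen before play starts. The regret is
$$\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}f(a)-f(a_t)\Big).$$

Let $\bar R_T(F)$ be the minimax regret over all $f\in F$ and all pool sequences. Let $R_T(F)$ be the minimax regret over all $f\in F$ and all *fixed pools*, that is, sequences $\mathcal A_1=\dots=\mathcal A_T=B$ with $B\subseteq\mathcal A$. Clearly $R_T\le\bar R_T$.

### 2.2 Mixtures of Meta-paths

**Meta-path models.** Fix a user and a static HIN. For a symmetric meta-path $p$ between arms, let $C_p(a,b)$ count its instances from $a$ to $b$. The PathSim similarity [21] is $2C_p(a,b)/(C_p(a,a)+C_p(b,b))$. Let $S_p$ be this matrix with its rows normalized to sum to one.

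In Equation (3) of [23], the mean reward is $(\beta I+(1-\beta)S_p)h$. Here $\beta\in[0,1]$ is a self-weight, and $h(b)$ is the user's score for the features of arm $b$, some of which are hidden. Allowing all bounded scores gives the reward model
$$F_p=\{(\beta I+(1-\beta)S_p)h:\ \|h\|_\infty\le1\}.\tag{1}$$
Our upper bounds apply to arbitrary reward models, not only those of the form (1).

**Definition 2 (Mixture).** The mixture of reward models $F_1,\dots,F_P$ is the reward model
$$F_{\rm mix}=\Big\{\sum_pw_pf_p:\ f_p\in F_p,\ w_p\ge0,\ \sum_pw_p=1\Big\}.$$

**Remark.** Neither symmetry nor convexity can be dropped. Order the arms. The nondecreasing functions form a convex class with zero regret, and so do the nonincreasing functions. The union of these classes is symmetric and has regret $O(\sqrt T)$ on fixed pools. Yet the average of $\mathbb 1\{\cdot\ge a\}$ and $-\mathbb 1\{\cdot>a\}$ is a single spike at $a$, which forces linear regret when $N\ge4T$.

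**Notation.** The letter $C$ denotes absolute constants. We write $x\lesssim y$ for $x\le C\log^C(2NT)\,y$. For a distribution $\pi$ on arms, $\|f\|_\pi^2=\sum_a\pi(a)f(a)^2$. Distances between reward vectors are in the sup norm, and $e_a$ is the indicator of arm $a$.

## 3 ALGORITHM & THEORETICAL ANALYSIS

We extract a linear predictor from each base model, merge the predictors, and use the result to eliminate arms.

### 3.1 Base Predictor under One Model

**Definition 3 (Predictability).** A model $F$ is $(k,\eta)$-predictable if every pool $B$ carries a distribution $\pi$ such that
$$\max_{a\in B}|f(a)|\le\sqrt k\,\|f\|_\pi+\eta\qquad\text{for all }f\in F.$$

By duality (tool (T1) in Section 5), each $a\in B$ then has a weight function $\lambda_a$ with
$$\|\lambda_a\|_\pi\le\sqrt k,\qquad \big|f(a)-\mathbb E_{b\sim\pi}[\lambda_a(b)f(b)]\big|\le\eta\quad\text{for all }f\in F.\tag{2}$$
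Low regret, by whatever algorithm it is achieved, forces this structure.

**Lemma 4.** *Let $k\ge1$ and $R_n(F)\le\sqrt{kn}$. Fix a pool $B$ and restrict all functions to it.*

*(a) There are a distribution $\pi$ on $B$ and a linear map $L:L_2(\pi)\to\mathbb R^B$ such that $\|Lz\|_\infty\le10\sqrt k\|z\|_\pi$ for all $z$, and $\|f-Lf\|_\infty\le5\sqrt{k/n}$ for all $f\in F$.*

*(b) There is a subspace $V\subseteq\mathbb R^B$ of dimension at most $Ck\log(2N)$ such that $\operatorname{dist}(f,V)\le C\sqrt{k/n}$ for all $f\in F$.*

### 3.2 An Ensemble of Base Predictors

For the rest of this section, let $P\ge2$, let $n$ be any horizon, and suppose that
$$R_n(F_p)\le\sqrt{d_pn}\quad\text{for all }p,\qquad d_1\ge\dots\ge d_P\ge1.\tag{3}$$
Put $d'=d_2+\dots+d_P$ and $D=d_1+d'$.

One could replace every model by its subspace from Lemma 4(b). This would amplify the approximation error of $F_1$ by $\sqrt D$. We instead apply the predictor of $F_1$ first and fit a subspace only to what it leaves unexplained. The amplification then drops to $\sqrt{d'}$, while the variance stays of order $D$.

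**Lemma 5.** *Under (3), $F_{\rm mix}$ is $(k,\eta)$-predictable with*
$$k=CD\log(2N),\qquad\eta=C\sqrt{d_1d'\log(2N)/n}.$$

---
**ALGORITHM 1: Elimination on a fixed pool**

**Input:** a $(k,\eta)$-predictable model with $k\ge1$, and a pool $B$.

For $j=1,2,\dots$, with $\delta_j=2^{-j}$, until $T$ rounds have been played:

1. Take $\pi$ and $(\lambda_a)_{a\in B}$ satisfying (2) for the current $B$.
2. Play $\lceil C\log(2NT)\rceil$ groups of $\lceil8k/\delta_j^2\rceil$ arms, drawn independently from $\pi$.
3. Let $\hat f(a)$ be the median, over the groups, of the group average of $\lambda_a(a_t)y_t$.
4. Remove from $B$ every $a$ with $\hat f(a)<\max_B\hat f-2(\delta_j+\eta)$.

---

**Lemma 6.** *Algorithm 1 has regret $\lesssim\sqrt{kT}+\eta T$.*

**Changing pools.** Here we use the layered scheme of Auer [2] and a variant of the eluder dimension [19]. Call a sequence $(a_t,f_t)_{t\le\ell}$ in $\mathcal A\times F$ *admissible* if $\sum_{s<t}f_t(a_s)^2\le1$ for every $t$. Let $\omega_F(\ell)$ be the maximum of $\min_tf_t(a_t)$ over admissible sequences of length $\ell$. It is nonincreasing in $\ell$ and at most $1$.

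Layer $j$ stores a set $\Psi_j$ of rounds, initially empty. An arm $a$ is *known at layer $j$* if $f(a)\le\delta_j=2^{-j}$ for every $f\in F$ with $\sum_{s\in\Psi_j}f(a_s)^2\le1$. By scaling and (T1), a known arm has weights $\lambda$ with
$$\|\lambda\|_2\le\delta_j,\qquad\Big|f(a)-\sum_{s\in\Psi_j}\lambda_sf(a_s)\Big|\le\delta_j\quad\text{for all }f\in F.$$
Its estimate is $\hat f_j(a)=\sum_{s\in\Psi_j}\lambda_sy_s$. The weights are chosen as a function of $a$ and the stored arms only.

---
**ALGORITHM 2: Layered elimination on changing pools**

**Input:** a model $F$. Set $J=\lceil\log_2(2T)\rceil$ and $\kappa=C\sqrt{\log(2NT)}$.

In round $t$, set $B=\mathcal A_t$. For $j=1,\dots,J$:

1. If some arm of $B$ is not known at layer $j$, play the first such arm, add $t$ to $\Psi_j$, and end the round.
2. Otherwise remove from $B$ every $a$ with $\hat f_j(a)<\max_B\hat f_j-2\kappa\delta_j$.

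If all layers are passed, play any arm of $B$.

---

**Lemma 7.** *Algorithm 2 has regret $\lesssim1+\max_{\ell\le T}\ell\,\omega_F(\ell)$.*

**Lemma 8.** *Let $k\ge1$. If every $f\in F$ is within $\eta$ of a fixed subspace of dimension at most $k$, then*
$$\omega_F(\ell)\le C\sqrt{k\log(2\ell)}\,(\ell^{-1/2}+\eta).$$

### 3.3 Regret Analysis of the Ensemble

**Theorem 9.** *If the reward models $F_1,\dots,F_P$ satisfy (3) at a horizon $n$, then for every $T$,*
$$R_T(F_{\rm mix})\lesssim\sqrt{DT}+T\sqrt{d_1d'/n},\tag{4}$$
$$\bar R_T(F_{\rm mix})\lesssim\sqrt{DT}+T\sqrt{d_1D/n}.\tag{5}$$
*In particular, if (3) holds at $n=T$, then*
$$R_T(F_{\rm mix})\lesssim\sqrt{d_1(d_2+\dots+d_P)\,T}.\tag{6}$$

Bounds (4) and (5) have the same order whenever $d_1=O(d')$. The freedom to choose $n$ matters: the regret of the mixture at horizon $T$ may be controlled best by the regrets of its parts at a much longer horizon.

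## 4 HARD INSTANCES

We show that (6) is sharp at a single horizon, and that (4) is sharp when bounds at all horizons are available.

### 4.1 A Network That Attains the Product Law

**Theorem 10.** *Let $P\ge2$, let $d_1\ge\dots\ge d_P\ge1$ be integers, put $d'=d_2+\dots+d_P$, and let $T\ge d_1(d')^3$. There is a HIN with $N\le32d_1d'$ arms and $P$ meta-paths of the form "arm→attribute→arm" whose models (1), with $\beta=0$, satisfy*
$$\bar R_T(F_p)\lesssim\sqrt{d_pT}\quad\text{for all }p,\qquad R_T(F_{\rm mix})\ge\sqrt{\frac{d_1d'T}{C\log N}}.$$
*The lower bound holds even if the weights $w$ are known.*

For example, if $k\le T^{1/4}$, two meta-paths with regret about $\sqrt{kT}$ each can have a mixture with regret about $k\sqrt T$. So no master algorithm has an additive guarantee against the best arm of the mixture.

### 4.2 The Sharp Law for Regret Curves

A *profile* is a nondecreasing function $d$ on the positive integers such that $d(1)=1$ and $d(n)/n$ is nonincreasing. It describes the regret curve $\sqrt{d(n)n}$. For profiles $d_1\ge d_2$, define
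$$\Phi_T=\inf_{n\ge1}\Big\{\sqrt{d_1(n)T}+T\sqrt{d_1(n)d_2(n)/n}\Big\}.$$
By (4), two models that obey these curves have $R_T(F_{\rm mix})\lesssim\Phi_T$.

This remains true if the curves are obeyed only up to polylogarithmic factors, because restricting the infimum to $n\le T^2$ costs at most a factor of two. Indeed, a larger $n$ can be replaced by $1$ if $d_1(n)\ge T$, and by $T^2$ otherwise.

**Theorem 11.** *For all profiles $d_1\ge d_2$ and every $T$, there are reward models $F_1,F_2$ on $N\le16T$ arms such that*
$$\bar R_n(F_p)\le C\log^C(2Nn)\sqrt{d_p(n)n}\qquad\text{for all }n\ge1\text{ and }p=1,2,$$
*while $R_T(F_{\rm mix})\ge\Phi_T/(C\log N)$. The lower bound holds even if the weights are known to be $(1/2,1/2)$.*

In the construction, a reward in $F_1$ hides a spike at one arm and also writes a sketch of the spike's location across all arms. The sketch makes the spike easy to find. The model $F_2$ contains the sketch alone, so mixing can cancel it. The main work is to show that no sequence of pools can hide the sketch. These models are convex hulls of signed matrix columns, and we do not claim that they have the form (1).

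**Corollary 12.** *Fix $P\ge2$ and $1>\gamma_1\ge\dots\ge\gamma_P\ge1/2$, and put*
$$\Gamma=\min\Big\{1,\ \frac12+\frac{2\gamma_1-1}{4(1-\gamma_2)}\Big\}.$$
*Let $\tilde O$ and $\tilde\Omega$ hide constants and factors polylogarithmic in $N$ and the horizon.*

*(a) If reward models satisfy $R_n(F_p)=\tilde O(n^{\gamma_p})$ for all $n$ and $p$, then $R_T(F_{\rm mix})=\tilde O(T^\Gamma)$. If $\gamma_1=\gamma_2$, the same bound holds for $\bar R_T(F_{\rm mix})$.*

*(b) For every $T$ there are reward models on at most $16T$ arms with $\bar R_n(F_p)=\tilde O(n^{\gamma_p})$ for all $n$ and $p$, and with $R_T(F_{\rm mix})=\tilde\Omega(T^\Gamma)$.*

Only the two hardest models affect the exponent. When $\gamma_1=\gamma_2=\gamma$, it equals $\min\{1,1/(4(1-\gamma))\}$.

## 5 PROOFS OF THEOREMS AND LEMMAS

We use four standard tools.

**(T1) Duality.** Let $A$ be a linear map into a Euclidean space. Suppose $f(a)\le\rho\|Af\|+\eta$ for all $f\in F$. Then some $\lambda$ with $\|\lambda\|\le\rho$ satisfies $|f(a)-\langle\lambda,Af\rangle|\le\eta$ for all $f\in F$. To see this, apply the minimax theorem to $f(a)-\langle\lambda,Af\rangle$ and use $F=-F$.

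**(T2) Kiefer–Wolfowitz [12].** For a subspace $W\subseteq\mathbb R^B$ of dimension $k$, there is a distribution $\nu$ on $B$ with $\|v\|_\infty\le\sqrt k\|v\|_\nu$ for all $v\in W$. Consequently every $f\in\mathbb R^B$ satisfies
$$\|f\|_\infty\le\sqrt k\|f\|_\nu+(1+\sqrt k)\operatorname{dist}(f,W).$$

**(T3) Carl–Pajor [5].** Let $L$ be a linear map from a Euclidean space to $\mathbb R^B$, where $|B|\le N$, with $\|Lz\|_\infty\le\rho\|z\|$. For every $k\ge1$ there is a subspace $V'$ of dimension at most $Ck\log(2N)$ such that $\operatorname{dist}(Lz,V')\le\rho\|z\|/\sqrt k$ for all $z$. This is the dual form of their bound $c_m(A)\le C\sqrt{\log(1+N/m)/m}\,\|A\|$ on the Gelfand numbers of an operator $A$ from $\ell_1^N$ to a Hilbert space.

**(T4) A hidden spike.** Let $N\ge4$, $h>0$ and $h^2T\le N/16$. On the full pool, every algorithm has regret at least $hT/2$ on one of the rewards $he_a$. Indeed, under the zero reward some arm $a$ is played at most $T/N$ times in expectation. The KL divergence from that experiment to the one with reward $he_a$ is at most $1/32$. By Pinsker's inequality, $a$ is played at most $T/4+T/8$ times in expectation under $he_a$. Adding a known constant to all rewards changes nothing.

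### 5.1 Proof of Theorem 9

Lemmas 5 and 6 give (4). Taking $n=T$ and using $D\le2d_1d'$ gives (6).

For (5), apply Lemma 4(b) to every model with $B=\mathcal A$, and add the subspaces. The sum has dimension at most $CD\log(2N)$. Since the weights sum to one, every $f\in F_{\rm mix}$ is within $C\sqrt{d_1/n}$ of it. Lemmas 7 and 8 now give (5). □

### 5.2 Proof of Lemma 4

(a) Take an algorithm with regret at most $2\sqrt{kn}$ on $B$. Let $\pi$ be the expected empirical distribution of its $n$ plays under the zero reward.

Consider $f\in F$ with $\|f\|_\pi\le1/(2\sqrt n)$. By symmetry we may assume that $M:=\|f\|_\infty=\max_Bf$. The KL divergence from the experiment with reward $0$ to the one with reward $f$ is $n\|f\|_\pi^2/2$. Their total variation distance is therefore at most $1/4$.

The variable $Y=\frac1n\sum_tf(a_t)$ lies in $[-M,M]$, and $\mathbb E_0Y\le\|f\|_\pi$. Hence $\mathbb E_fY\le\|f\|_\pi+M/2$. The regret bound says that $M-\mathbb E_fY\le2\sqrt{k/n}$, so $M\le5\sqrt{k/n}$.

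For general $f\in F$, apply this to $f/\max\{1,2\sqrt n\|f\|_\pi\}$. We obtain
$$\|f\|_\infty\le10\sqrt k\|f\|_\pi+5\sqrt{k/n}.$$
Tool (T1), applied to each $a\in B$, gives the rows of $L$.

(b) Let $\tilde L$ be $L$ followed by restriction to the support of $\pi$. As an operator on $L_2(\pi)$, it has squared Hilbert–Schmidt norm at most $100k$. Let $E$ be spanned by the right singular vectors of $I-\tilde L$ whose singular values are below $1/2$. On $E$ we have $\|\tilde Lu\|_\pi\ge\|u\|_\pi/2$, so $\dim E\le400k$.

For $f\in F$, write $f=u+z$ in $L_2(\pi)$, with $u\in E$ and $z\perp E$. Then
$$\|z\|_\pi\le2\|(I-\tilde L)f\|_\pi\le10\sqrt{k/n}.$$
On all of $B$ we have $f=Lu+Lz+(f-Lf)$. By (T3), there is a subspace $V'$, independent of $f$ and of dimension at most $Ck\log(2N)$, with $\operatorname{dist}(Lz,V')\le10\|z\|_\pi$. Take $V=LE+V'$. □

### 5.3 Proof of Lemma 5

Fix a pool $B$. Take $\pi$ and $L$ from Lemma 4(a) for $F_1$. Let $V$ be the sum of the subspaces from Lemma 4(b) for $F_2,\dots,F_P$. Every $f\in F_{\rm mix}$ can be written as
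$$f=g+v+r,\qquad g\in F_1,\quad v\in V,\quad\|r\|_\infty\le C\sqrt{d_2/n}.$$
Since $L(f-r)=Lg+Lv$, we have
$$f=(v-Lv)+L(f-r)+(g-Lg)+r.\tag{7}$$

Apply (T3) to $L$ with $\rho=10\sqrt{d_1}$ and $k=d'$, and call the resulting subspace $V'$. Put $W=(I-L)V+V'$, so that $\dim W\le Cd'\log(2N)$.

The first term of (7) lies in $W$. The second is within $10\sqrt{d_1/d'}\,(\|f\|_\pi+\|r\|_\infty)$ of $W$. The last two have sup norm at most $C\sqrt{d_1/n}$. Since $d_2\le d'$,
$$\operatorname{dist}(f,W)\le10\sqrt{d_1/d'}\,\|f\|_\pi+C\sqrt{d_1/n}.$$
Let $\nu$ be the distribution from (T2) for $W$. Then
$$\|f\|_\infty\le C\sqrt{\log(2N)}\Big(\sqrt{d'}\|f\|_\nu+\sqrt{d_1}\|f\|_\pi+\sqrt{d_1d'/n}\Big).$$
The distribution $(\pi+\nu)/2$ therefore has the required property. □

### 5.4 Proofs of Lemmas 6, 7 and 8

**Lemma 6.** The variable $\lambda_a(a_t)y_t$ has second moment at most $2k$, and its mean is within $\eta$ of $f(a)$. By Chebyshev's inequality, each group average is within $\delta_j$ of its mean with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ every estimate in every completed phase $j$ has error at most $\delta_j+\eta$.

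On this event a best arm always survives, and every arm played in phase $j$ has gap at most $8\delta_j+4\eta$. If phase $j$ uses $m_j\le T$ rounds, then $\delta_j^2m_j\lesssim k$, so $\delta_jm_j\lesssim\sqrt{kT}$. Sum over the $O(\log(2T))$ phases. The failure event contributes at most $2$. □

**Lemma 7.** Generate the noise by giving each layer its own infinite list of independent Gaussians, used in order for the rounds stored there. This leaves the law of the process unchanged.

By induction on $j$, the rounds and arms stored in layer $j$ depend only on the pools and on the lists of lower layers. Conditionally on those lists, each estimate $\hat f_j(a)$ is Gaussian, with bias and standard deviation at most $\delta_j$. So with probability at least $1-1/T$, every estimate formed at every layer $j$ has error at most $\kappa\delta_j$.

On this event a best arm of the current pool is never removed. A round stored in layer $j$ has regret at most $8\kappa\delta_j$. A round that passes all layers has regret at most $4\kappa/T$.

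Each arm stored in layer $j$ was not known when it was stored. The functions witnessing this form an admissible sequence with all values above $\delta_j$. Thus $\delta_j\le\omega_F(|\Psi_j|)$ whenever $\Psi_j$ is nonempty. Summing over the $J$ layers proves the claim. □

**Lemma 8.** We may assume that $\eta\le1$ and that the dimension is exactly $k\ge1$; the case of dimension zero is immediate. Choose a basis that is orthonormal for the distribution $\nu$ of (T2). The resulting feature vectors satisfy $\|x_a\|_2^2\le k$.

Given an admissible sequence, choose $\theta_t$ with $|f_t(a)-\langle\theta_t,x_a\rangle|\le\eta$ for all $a$. Then $\|\theta_t\|_2\le2$. With $A_t=I+\sum_{s<t}x_{a_s}x_{a_s}^\top$, we get $\|\theta_t\|_{A_t}\le3+\eta\sqrt\ell$. Moreover,
$$\prod_{t\le\ell}\big(1+\|x_{a_t}\|^2_{A_t^{-1}}\big)=\det A_{\ell+1}\le(1+\ell)^k.$$
Put $u=k\log(1+\ell)/\ell$. If $u>1$, the claim follows from $\omega_F\le1$. Otherwise some $t$ has $\|x_{a_t}\|^2_{A_t^{-1}}\le e^u-1\le2u$. For that $t$, we have $f_t(a_t)\le\eta+(3+\eta\sqrt\ell)\sqrt{2u}$. □

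### 5.5 Proof of Theorem 10

Here and in the next proof, $\Lambda=\lceil C_0\log N\rceil$ for a large absolute constant $C_0$.

Let the arms be $\mathbb F_2^r$, where $16d_1d'\le N=2^r\le32d_1d'$. Write $\chi_s(a)=(-1)^{s\cdot a}$. Choose a set $\Sigma$ of $d'$ nonzero vectors such that
$$\Big|\sum_{s\in\Sigma}\chi_s(a)\Big|\le\sqrt{\Lambda d'}\qquad\text{for all }a\ne0.\tag{8}$$
A random set works, by Hoeffding's inequality for sampling without replacement. Split $\Sigma$ into sets $\Sigma_2,\dots,\Sigma_P$ of sizes $d_2,\dots,d_P$.

**Meta-paths $p\ge2$.** The attribute nodes of type $p$ are the pairs $(s,\pm1)$ with $s\in\Sigma_p$. Link arm $a$ to each $(s,\chi_s(a))$. The path counts have a constant diagonal, and normalization gives
$$S_p(a,b)=\frac1N\Big(1+\frac1{d_p}\sum_{s\in\Sigma_p}\chi_s(a+b)\Big).$$
This matrix has rank $d_p+1$. Lemmas 7 and 8 give $\bar R_T(F_p)\lesssim\sqrt{d_pT}$.

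**Meta-path $1$.** Give each arm $x$ private attributes, and let all arms share $y$ further attributes. Then $S_1=\delta I+(1-\delta)\mathbf 1\mathbf 1^\top/N$, where $\delta=x/(x+yN)$. Choose $x$ and $y$ so that $\frac12\sqrt{d_1/T}\le\delta\le\sqrt{d_1/T}$. All gaps in $F_1$ are at most $2\delta$, so $\bar R_T(F_1)\le2\sqrt{d_1T}$.

**The mixture.** Set $w_1=1/2$, $w_p=d_p/(2d')$ for $p\ge2$, and $\varepsilon=\delta\sqrt{d'/\Lambda}$. For a target arm $a^*$, define
$$K=\frac1{d'}\sum_{s\in\Sigma}\chi_s(\cdot+a^*),\qquad h_1=\frac\varepsilon\delta(e_{a^*}-K),\qquad h_p=\varepsilon\sum_{s\in\Sigma_p}\chi_s(\cdot+a^*)\quad(p\ge2).$$
By (8), $\|h_1\|_\infty\le1$. The assumption on $T$ gives $\varepsilon\le1/d'$, so $\|h_p\|_\infty\le1$ as well.

We have $S_ph_p=h_p/d_p$ for $p\ge2$, and $K$ has mean zero. Therefore
$$\sum_pw_pS_ph_p=\frac\varepsilon2e_{a^*}+\frac{(1-\delta)\varepsilon}{2\delta N}\mathbf 1.$$
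The constant term does not depend on $a^*$, and $\varepsilon^2T\le d_1d'\le N/16$. By (T4), the regret is at least $\varepsilon T/4\ge\frac18\sqrt{d_1d'T/\Lambda}$. □

### 5.6 Proof of Theorem 11

**Step 1: the models.** We have $\sqrt T\le\Phi_T\le2T$. Put $\varepsilon=\Phi_T/(2T)$ and $N=\lceil16\varepsilon^2T\rceil$. Then $4\le N\le\min\{16T,20\varepsilon^2T\}$. By the definition of $\Phi_T$,
$$d_1(n)<N/20\quad\Longrightarrow\quad\varepsilon\le\sqrt{d_1(n)d_2(n)/n}.\tag{9}$$

For $1\le i\le N$, let $n_i=\min\{n:d_2(n)\ge i\}$ and $\sigma_i=n_i^{-1/2}$. Set $\sigma_i=0$ if there is no such $n$. Put $\tau_m^2=\sum_{i>m}\sigma_i^2$.

When $n_i$ exists, $i\sigma_i^2\le d_2(n_i)/n_i\le1$. Hence $\tau_0^2\le\Lambda$. If $m=\lfloor d_2(n)\rfloor\le N$, then
$$\sigma_i\ge n^{-1/2}\ \text{ for }i\le m,\qquad\tau_m^2\le\Lambda m/n.\tag{10}$$
For the second bound, note that $i>m$ implies $n_i>n$, and so $i\sigma_i^2\le d_2(n)/n\le2m/n$.

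Let $U$ be an $N\times N$ matrix of independent uniform signs. Let $G$ be an independent $N\times N$ standard Gaussian matrix. For $c\in\mathbb R^N$, define the sketch $\theta(c)=\operatorname{diag}(\sigma)Uc$, and put $Hc=G\theta(c)$. The two models are
$$F_p=\{Q_pc:\|c\|_1\le1\},\qquad Q_1=\frac{\varepsilon I+H}{2\Lambda},\qquad Q_2=\frac H{2\Lambda}.$$
Their equal mixture contains $\frac12(Q_1e_a-Q_2e_a)=\frac{\varepsilon}{4\Lambda}e_a$ for every $a$. By (T4), its regret is at least $\Phi_T/(16\Lambda)$.

It remains to choose $U$ and $G$ so that each model is easy. Write $\theta_{>m}$ for $\theta$ with its first $m$ coordinates set to zero. By tail bounds and a union bound, the following hold with probability at least $0.9$, simultaneously for $0\le m\le N$ and all indices:
$$\Big|\sum_{i\le m}U_{ia}U_{ib}\Big|\le\sqrt{\Lambda m}\ \ (a\ne b),\qquad|G_{bi}|\le\sqrt\Lambda,\qquad\|G\theta_{>m}(e_a)\|_\infty\le\sqrt\Lambda\,\tau_m.\tag{11}$$
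The case $m=0$ shows that both models lie in $[-1,1]^N$.

**Step 2: few arms are blind to many directions.** For $1\le m\le N$, put $z_a=\sqrt{\Lambda m}\,\theta_{>m}(e_a)/\tau_m$, or $z_a=0$ if $\tau_m=0$. Let $\Theta_m$ be the set of Euclidean unit vectors $\theta$ with $\theta_{>m}\in\operatorname{conv}\{\pm z_a:a\in\mathcal A\}$. We show that, with positive probability, (11) holds together with the following property.

> **(V)** For every $m$ and all orthonormal $\theta_1,\dots,\theta_\Lambda\in\Theta_m$, fewer than $m\Lambda^6$ arms $b$ satisfy $\max_j|(G\theta_j)_b|\le1/4$.

Fix $U$ and $m$, and define a finite set $\mathcal N_m$ of vectors as follows. The first $m$ coordinates are multiples of $1/(m\Lambda^2)$ in $[-1,1]$. The remaining part is an average of $q=m\Lambda^4$ of the points $\pm z_a$, with repetitions allowed. This set does not depend on $G$, and $\log|\mathcal N_m|\le m\Lambda^5$.

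Under (11), every $\theta\in\Theta_m$ has a point $\theta'\in\mathcal N_m$ with
$$\|\theta-\theta'\|_2\le1/\Lambda,\qquad\|G(\theta-\theta')\|_\infty\le1/8.\tag{12}$$
To see this, round the first $m$ coordinates toward zero. This contributes at most $\Lambda^{-2}$ and $1/16$ to the two errors.

For the remaining part, use Maurey's sampling argument [18]: average $q$ independent draws from $\{\pm z_a\}$ with mean $\theta_{>m}$. Since $\|z_a\|_2^2\le\Lambda m$, the Euclidean error is at most $2\Lambda^{-3/2}$ with probability at least $3/4$. Since $\|Gz_a\|_\infty\le\Lambda\sqrt m$, the second error exceeds $1/16$ with probability at most $2Ne^{-\Lambda^2/512}\le1/4$. Some draw satisfies both bounds, which proves (12).

Now fix $\theta_1',\dots,\theta_\Lambda'\in\mathcal N_m$ whose Gram matrix is at least $0.81I$. For each arm $b$, the Gaussian vector $((G\theta'_j)_b)_{j\le\Lambda}$ has density at most $(0.9\sqrt{2\pi})^{-\Lambda}\le2^{-\Lambda}$. It therefore lies in $[-\frac12,\frac12]^\Lambda$ with probability at most $2^{-\Lambda}$, independently over $b$.

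The probability that this happens for at least $m\Lambda^6$ arms, for some such tuple and some $m$, is at most
$$\sum_{m\ge1}e^{m\Lambda^6}\big(N2^{-\Lambda}\big)^{m\Lambda^6}\le0.1.$$
By (12), an orthonormal tuple violating (V) would produce such a tuple, since the perturbation has operator norm at most $\Lambda^{-1/2}\le0.1$. We may therefore fix $U$ and $G$ satisfying both (11) and (V).

**Step 3: a small sketch implies a small reward.** Fix $p\in\{1,2\}$ and $n\ge1$. Put
$$k=d_p(n),\qquad\delta=\sqrt{k/n}\le1,\qquad\ell=n\Lambda^7.$$
Our goal is to prove
$$\omega_{F_p}(2\ell)\le C\log^C(2Nn)\,\delta.\tag{13}$$
If $k\ge N/20$, this follows from Lemma 8 applied to the whole space $\mathbb R^N$. So assume $k<N/20$, and put $m=\lfloor d_2(n)\rfloor\le k$.

Define $|c|_n=\sqrt n\|\theta(c)\|_2+\|c\|_1$. Splitting $\theta(c)$ after coordinate $m$ and using (10) and (11) gives
$$\|Hc\|_\infty\le\sqrt{\Lambda m}\,\|\theta(c)\|_2+\sqrt\Lambda\,\tau_m\|c\|_1\le\Lambda\sqrt{m/n}\,|c|_n.$$
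By (11), $c_a$ differs from $\frac1m\sum_{i\le m}U_{ia}(Uc)_i$ by at most $\sqrt{\Lambda/m}\,\|c\|_1$. By (10) and Cauchy–Schwarz, that average has absolute value at most $\sqrt{n/m}\,\|\theta(c)\|_2$. Thus $\|c\|_\infty\le\sqrt{\Lambda/m}\,|c|_n$.

If $p=1$, then (9) gives $\varepsilon\le\sqrt{2km/n}$. For both values of $p$ we conclude that
$$\|Q_pc\|_\infty\le\delta\,|c|_n\qquad\text{for all }c\in\mathbb R^N.\tag{14}$$

**Step 4: a long admissible sequence reveals all but a few directions.** Let $(a_t,f_t)_{t\le2\ell}$ be admissible for $F_p$. To prove (13), we may assume that $f_t(a_t)\ge\delta$ for all $t$. Admissibility at the last occurrence of an arm then shows that the arm occurs at most $1+\delta^{-2}\le2n/k$ times.

Define the compact symmetric convex set
$$Z=\Big\{c:\ \|c\|_1\le1,\ \sum_{s\le\ell}(Q_pc)(a_s)^2\le1\Big\}.$$
Then $f_t\in Q_pZ$ for every $t>\ell$.

Put $\rho=\Lambda/\sqrt n$. Choose $0\le j\le\Lambda$ and $c_1,\dots,c_j\in Z$ to maximize
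$$\rho^{-j}\operatorname{vol}\big(\theta(c_1),\dots,\theta(c_j)\big).$$
Here $\operatorname{vol}$ is the $j$-dimensional volume of the parallelepiped, taken to be $1$ when $j=0$. The maximum is at least $1$.

*We claim that $j<\Lambda$.* Suppose that $j=\Lambda$. By maximality, each $\theta(c_i)$ is at Euclidean distance at least $\rho$ from the span of the others. So every unit vector in their span has coefficients at most $1/\rho$ in absolute value. It follows that there are $c_1',\dots,c_\Lambda'\in(\Lambda/\rho)Z=\sqrt nZ$ with orthonormal sketches. These sketches belong to $\Theta_m$, by (10) and $\|c_i'\|_1\le\sqrt n$.

By (V), all but $m\Lambda^6$ arms $b$ satisfy $\max_i|(Hc_i')_b|>1/4$. If $p=1$, the number of arms with $\max_i\varepsilon|(c'_i)_b|>1/8$ is at most $8\Lambda\varepsilon\sqrt n$, which is at most $8\Lambda k$ by (9).

Hence all but $2k\Lambda^6$ arms satisfy $\max_i|(Q_pc_i')_b|\ge1/(16\Lambda)$. The exceptional arms occupy at most $4n\Lambda^6$ positions of the sequence. Since $c_i'\in\sqrt nZ$,
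$$\Lambda n\ \ge\ \sum_{i\le\Lambda}\sum_{s\le\ell}(Q_pc_i')(a_s)^2\ \ge\ \frac{n\Lambda^7-4n\Lambda^6}{256\Lambda^2}.$$
This is false for large $C_0$, which proves the claim.

Now take any $c\in Z$. Let $\sum_ix_i\theta(c_i)$ be the orthogonal projection of $\theta(c)$ onto the span of the chosen sketches. Appending $c$ cannot increase the maximized quantity, so the projection error is at most $\rho$. Replacing $c_i$ by $c$ cannot increase it either, so $|x_i|\le1$. Hence $|c-\sum_ix_ic_i|_n\le2\Lambda$.

By (14), every element of $Q_pZ$ is within $2\Lambda\delta$ of $\operatorname{span}\{Q_pc_1,\dots,Q_pc_j\}$. The last $\ell$ terms of our sequence are admissible for the model $Q_pZ$. By Lemma 8, one of them satisfies
$$f_t(a_t)\le C\sqrt{\Lambda\log(2\ell)}\,(\ell^{-1/2}+2\Lambda\delta).$$
Since $\ell^{-1/2}\le\delta$, this proves (13).

**Step 5: regret.** Let $u\ge1$ be an integer. If $u<2\Lambda^7$, then $u\,\omega_{F_p}(u)\le2\Lambda^7$. Otherwise apply (13) with $n=\lfloor u/(2\Lambda^7)\rfloor$, and use the monotonicity of $\omega_{F_p}$ and $d_p$. In both cases,
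$$u\,\omega_{F_p}(u)\le C\log^C(2Nu)\sqrt{d_p(u)u}.$$
The right side is nondecreasing in $u$. Lemma 7 therefore gives the stated bound at every horizon. □

### 5.7 Proof of Corollary 12

Use the profiles $d_p(n)=n^{2\gamma_p-1}$. Then
$$\Phi_T=\inf_n\big\{\sqrt T\,n^{\gamma_1-1/2}+T\,n^{\gamma_1+\gamma_2-3/2}\big\}.$$
If $\gamma_1+\gamma_2\ge3/2$, then $\Gamma=1$ and $\Phi_T\ge T$, and part (a) is trivial.

Otherwise the first term is nondecreasing in $n$ and the second is decreasing. Both equal $T^\Gamma$ at $n_*=T^{1/(2(1-\gamma_2))}$, so $\Phi_T\ge T^\Gamma$. Theorem 9 at $n=\lceil n_*\rceil$ gives (a).

In both cases Theorem 11, with $F_p=\{0\}$ for $p\ge3$, gives (b). □

## 6 RELATED WORK

Four lines of work are close to ours.

**Ensembles of bandit algorithms.** HUCB [23] is our starting point. Corralling [1] competes with the best of several base learners, and model selection methods such as [11] assume that one candidate model is correct. These results concern a union of models, whereas a mixture ranges over the convex hull of the union. Chen et al. [6] show that their fractional covering number is subadditive under unions. Convex hulls also enter the characterization of adversarial bandit learnability by Hanneke and Wang [10]. The decision-estimation coefficient [9] bounds the regret of a given class, but does not by itself express that regret through the regrets of the class's components.

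**Additive reward models.** Additive regression attains the rate of a single component under suitable design conditions [20]. In bandits, similar conclusions are known for sums of kernels, through their information gain [13], and for additive smooth functions on a cube [4]. Corollary 12 shows that this behavior does not extend to general symmetric convex models, and identifies what replaces it.

**Misspecified bandits.** The closest earlier results concern a $k$-dimensional linear model plus an arbitrary perturbation of size $\eta$. Du et al. [8] showed that the perturbation can be amplified. Lattimore, Szepesvári and Weisz [15] obtained the essentially sharp regret $\sqrt{kT}+\eta\sqrt kT$. Versions are known for changing pools [22] and for kernels [3].

The linear result is the case of (6) in which one model is linear and the other is a cube. Theorem 9 needs neither structure. Theorem 10 embeds the near-orthogonal construction of [8, 15] in a PathSim network, and Algorithm 1 follows the phased elimination of [15]. Theorem 11 uses a different construction, because both components must remain easy at every horizon.

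**Optimal recovery and sketching.** The use of linear estimators on convex classes is classical; see Donoho [7]. A square-root loss between subspace approximation and recovery from samples in the uniform norm appears in [14]. Reading coordinates from an incoherent sketch, as in Step 3, is standard in deterministic sketching [17]. Step 2 combines Maurey's method [18] with a small-ball argument in the spirit of [16].

## 7 CONCLUSION

For symmetric convex reward models on finitely many arms, we determined the worst-case price of mixing on fixed pools, up to logarithmic factors. At one horizon, the largest effective dimension is multiplied by the sum of the others, and PathSim networks attain this bound for long enough horizons. Across horizons, the two hardest models determine the exponent, and nearly linear regret becomes possible when their exponents sum to $3/2$.

Two cases remain open. For obliviously changing pools, our exponents match when the two hardest models have equal exponents, but not in general. For the narrower family (1), we have the sharp law at one horizon, but not the sharp exponent under assumptions at all horizons.

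## REFERENCES

[1] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. 2017. Corralling a band of bandit algorithms. In *COLT*.

[2] P. Auer. 2002. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research* 3.

[3] I. Bogunovic and A. Krause. 2021. Misspecified Gaussian process bandit optimization. In *NeurIPS*.

[4] T. T. Cai and H. Pu. 2022. Stochastic continuum-armed bandits with additive models: Minimax regrets and adaptive algorithm. *Annals of Statistics* 50.

[5] B. Carl and A. Pajor. 1988. Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae* 94.

[6] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. 2024. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117.

[7] D. L. Donoho. 1994. Statistical estimation and optimal recovery. *Annals of Statistics* 22.

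[8] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. 2020. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*.

[9] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. 2021. The statistical complexity of interactive decision making. arXiv:2112.13487.

[10] S. Hanneke and K. Wang. 2026. A complete characterization of learnability for adversarial noisy bandits. arXiv:2605.09200.

[11] P. Kassraie, N. Emmenegger, A. Krause, and A. Pacchiano. 2023. Anytime model selection in linear bandits. In *NeurIPS*.

[12] J. Kiefer and J. Wolfowitz. 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.

[13] A. Krause and C. S. Ong. 2011. Contextual Gaussian process bandit optimization. In *NeurIPS*.

[14] D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich. 2024. Sampling projections in the uniform norm. arXiv preprint.

[15] T. Lattimore, C. Szepesvári, and G. Weisz. 2020. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*.

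[16] S. Mendelson. 2015. Learning without concentration. *Journal of the ACM* 62.

[17] J. Nelson, H. L. Nguyen, and D. P. Woodruff. 2014. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications* 441.

[18] G. Pisier. 1981. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

[19] D. Russo and B. Van Roy. 2013. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*.

[20] C. J. Stone. 1985. Additive regression and other nonparametric models. *Annals of Statistics* 13.

[21] Y. Sun, J. Han, X. Yan, P. S. Yu, and T. Wu. 2011. PathSim: Meta path-based top-k similarity search in heterogeneous information networks. *Proceedings of the VLDB Endowment* 4.

[22] K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. 2021. A parameter-free algorithm for misspecified linear contextual bandits. In *AISTATS*.

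[23] X. Zhang, H. Xie, and J. C. S. Lui. 2022. Improving bandit learning via heterogeneous information networks: Algorithms and applications. *ACM Transactions on Knowledge Discovery from Data* 16, 6, Article 111.
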